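# Improved Streaming and Online Algorithms for Monotone k-Submodular Maximization with Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Ene and Nguyen (2022) gave a one-pass algorithm for maximizing a monotone k-submodular function with a separate budget for each label. Spaeh, Ene and Nguyen (2025) improved its ratio to a value $\rho_B$ that grows from $1/4$ to $0.3178$ with the minimum budget $B$. We improve on $\rho_B$ in three settings. In streams of arbitrary order, we obtain $\rho_B+\Omega(1/\log^2(2k))$ with the same asymptotic space and number of evaluations, which exceeds the limit $0.3178\ldots$ for every $k$ once the budgets are large. In the online setting with free disposal and arbitrary order, a randomized algorithm breaks the ratio $1/4$ for all budgets and all $k$. In random order, a deterministic algorithm that is both online and streaming achieves $\frac12-O(\sqrt{\log B/B})$. The constant $\frac12$ is optimal for large $k$, even for efficient offline algorithms.

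## 1. Introduction

We consider the problem of choosing disjoint subsets $S_1,\dots,S_k$ of a ground set $V$, with $|S_i|\le B_i$, that maximize a monotone k-submodular function $f$. Throughout, $n=|V|$, $r=\sum_iB_i$ and $B=\min_iB_i$.

The labels $1,\dots,k$ can represent the topics of a marketing campaign or types of sensors (Ohsaka & Yoshida, 2015). They can also represent advertisers with contracts for a fixed number of impressions (Feldman et al., 2009). In such applications the elements often have to be handled as they arrive.

The main theorem of Ene & Nguyen (2022) gives a one-pass algorithm with $O(r)$ space and $O(nk)$ evaluations. Its ratio is at least $1/4$ and tends to $0.2953$ as $B\to\infty$. The state of the art is due to Spaeh et al. (2025), who obtain

$$\rho_B=\max_{d>0}\frac{1-(1+d/B)^{-B}}{1+d}$$

with the same resources. This value increases from $\rho_1=1/4$ to $\rho_\infty\approx0.3178$, and $\rho_\infty-\rho_B=O(1/B)$. Both algorithms also work online with free disposal.

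Our first result strengthens the streaming guarantee with no further assumption. The new ratio exceeds $\rho_B$ for all $k$ and $B$, and it exceeds $\rho_\infty$ once $B$ is a large enough multiple of $\log^2(2k)$. The gain is small and vanishes slowly with $k$. No constant above $\rho_\infty$ can hold for all $k$ and all budgets: Hajiaghayi et al. (2026) rule this out for $r\,\mathrm{polylog}(n)$ bits of memory, already for partition matroids with unit capacities.

Our second result concerns small budgets in the online setting, where both earlier algorithms guarantee only $1/4$. We obtain $10/39>0.256$, an improvement by an absolute constant. A version with ratio $0.256$ runs in polynomial time, although it does not have small space.

Our third result gives a much larger gain when the order is random. The ratio exceeds both $\rho_\infty$ and the $1/3$ of offline Greedy for every $B\ge50$, and it tends to $1/2$. Table 1 compares the results.

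*Table 1. Algorithms for monotone k-submodular maximization with individual budgets. The order is arbitrary except in the last row.*

| Reference | Setting | Approximation | Evaluations | Space |
|---|---|---|---|---|
| Ohsaka & Yoshida (2015) | offline | $1/3$ | $O(nkr)$ | $O(n)$ |
| Ene & Nguyen (2022) | online, streaming | $1/4$ to $0.2953$ | $O(nk)$ | $O(r)$ |
| Spaeh et al. (2025) | online, streaming | $\rho_B$: $1/4$ to $0.3178$ | $O(nk)$ | $O(r)$ |
| **Theorem 3.1** | streaming | $\rho_B+\Omega(1/\log^2(2k))$ | $O(nk)$ | $O(r)$ |
| **Theorem 4.1** | online | $0.256$ for all $B$ | polynomial | polynomial |
| **Theorem 5.1** | online, streaming, random order | $\frac12-O(\sqrt{\log B/B})$ | $O(nk)$ | $O(r)$ |

**Other related work:** For submodular set functions, the ratio $\rho_\infty$ is known online for partition matroids (Chan et al., 2017) and, up to $\epsilon$, in streams for general matroids (Feldman et al., 2022). Huang et al. (2020) reach $1/2-\epsilon$ for matroids with space exponential in the rank. Random order has been studied for set functions both online (Kesselheim & Tönnis, 2017) and in streams (Buchbinder et al., 2026). Zhou et al. (2025) give offline continuous algorithms for k-submodular functions under knapsack and matroid constraints.

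## 2. Preliminaries

### 2.1. Notation and Definitions

A *tuple* $\mathbf X=(X_1,\dots,X_k)$ consists of disjoint subsets of $V$, and it gives label $i$ to the elements of $X_i$. We write $\mathbf X\preceq\mathbf Y$ if $X_i\subseteq Y_i$ for all $i$. For an element $e$ not labeled by $\mathbf X$, let $\Delta_{e,i}f(\mathbf X)$ be the increase in $f$ when $e$ is added to $X_i$.

A function is monotone and k-submodular exactly when

$$\Delta_{e,i}f(\mathbf X)\ge\Delta_{e,i}f(\mathbf Y)\ge0$$

for all $\mathbf X\preceq\mathbf Y$, all $i$, and all $e$ not labeled by $\mathbf Y$ (Ward & Živný, 2016). In particular, $f$ is a monotone submodular set function on the sub-tuples of any fixed tuple. We normalize the value of the empty tuple to $0$.

### 2.2. Problem Definition

A tuple $\mathbf S$ is feasible if $|S_i|\le B_i$ for all $i$. Let $\mathbf S^*$ be an optimal feasible tuple and let $\mathrm{OPT}=f(\mathbf S^*)$. The elements arrive in an order $e_1,\dots,e_n$ that does not depend on the algorithm's random choices.

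A streaming algorithm evaluates $f$ only on stored elements. An online algorithm with free disposal maintains one feasible tuple. It may label an element only on arrival, and removals are permanent. It may evaluate $f$ on any elements that have arrived.

### 2.3. Threshold Algorithms

We begin with the standard exchange argument for k-submodular functions (Ward & Živný, 2016; Ene & Nguyen, 2022). Let $\mathbf X^{(t)}$ be the restriction of $\mathbf X$ to $e_1,\dots,e_t$.

**Lemma 2.1.** *Let $\mathbf X,\mathbf O$ be tuples, and let $L_t$ be the set of at most two labels that they give to $e_t$. Then*

$$f(\mathbf O)\le\sum_t\sum_{j\in L_t}\Delta_{e_t,j}f(\mathbf X^{(t-1)}).$$

*Proof.* Let $\mathbf H_t$ agree with $\mathbf X$ on the first $t$ elements and with $\mathbf O$ on the others. If $e_t\in O_j\setminus X_j$, then $\mathbf H_t$ is obtained from $\mathbf H_{t-1}$ by removing $e_t$ and possibly giving it another label. The removal costs at most $\Delta_{e_t,j}f(\mathbf X^{(t-1)})$, and the addition costs nothing. In all other cases $\mathbf H_{t-1}\preceq\mathbf H_t$. Sum over $t$, and expand $f(\mathbf H_n)=f(\mathbf X)$ into marginal gains. ∎

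Two of our algorithms use the following template of Ene & Nguyen (2022), with the removal rule of Spaeh et al. (2025). A *threshold algorithm* has a solution $\mathbf S$ and thresholds $\phi_i^{(t)}$ at step $t$. On arrival of $e=e_t$ it does the following.

1. Choose a label $i$ maximizing $\Delta_{e,i}f(\mathbf S)-\phi_i^{(t)}$. Reject $e$ if this quantity is negative.
2. Otherwise record the *gain* $w_e=\Delta_{e,i}f(\mathbf S)$, and let $\gamma_e=w_e-\phi_i^{(t)}$.
3. If $S_i$ is full, remove an element of smallest recorded gain from it. Add $e$ to $S_i$.

Let $\mathbf X$ be the tuple of all elements ever accepted, and let $A_i=\sum_{e\in S_i}w_e$.

**Lemma 2.2.** *At all times $f(\mathbf S)\ge\sum_iA_i$. Every tuple $\mathbf O$ of processed elements satisfies*

$$f(\mathbf O)\le\sum_i\Big(\sum_{e\in X_i}(w_e+\gamma_e)+\sum_{t:\,e_t\in O_i}\phi_i^{(t)}\Big).$$

*Proof.* Insert the elements of $\mathbf S$ in arrival order. The predecessors of $e$ were all in the solution when $e$ arrived, so $e$ contributes at least $w_e$.

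For the second claim, set $\gamma_e=0$ for rejected elements. The solution before step $t$ is a sub-tuple of $\mathbf X^{(t-1)}$. The choice of label therefore gives $\Delta_{e_t,j}f(\mathbf X^{(t-1)})\le\gamma_{e_t}+\phi_j^{(t)}$ for every $j$. For an accepting label the right side equals $w_{e_t}$. Now apply Lemma 2.1. ∎

For a label with budget $b$, let $v_1\le\dots\le v_b$ be its stored gains, padded with zeros. Accepting a gain $w$ replaces $v_1$ by $w$. Let $v'$ be the new sorted list. For any $G_1\ge\dots\ge G_b$, the rearrangement inequality gives

$$\sum_{j=1}^bG_jv'_j\le\sum_{j=2}^bG_{j-1}v_j+G_bw.\tag{1}$$

## 3. Streaming Maximization in Arbitrary Order

### 3.1. Algorithm

The earlier algorithms allow a threshold to grow through arbitrarily many scales. However, labels worth much less than $\mathrm{OPT}/k$ can be neglected, and no label is worth more than $\mathrm{OPT}$. We use an update rule that has a better ratio, and we show that it remains valid over the $O(\log(2k))$ scales in between.

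Defining a threshold through the remaining slack in the analysis follows Chan et al. (2017). Running copies for several guesses of the optimum follows Badanidiyuru et al. (2014). An inverse squared logarithmic gain from a bounded range also occurs in search problems (López-Ortiz & Schuierer, 2001).

Let $\Lambda\ge10$ be the smallest integer with $2^{\Lambda-8}\ge17k(40\Lambda^2)^2$, so that $\Lambda=O(\log(2k))$. Set

$$\eta=\Lambda^{-2},\qquad M=40\Lambda^2,\qquad Q_i=1/\rho_{B_i}-\eta.$$

**Algorithm 1.**

- *Copy $s$*, for $s\in\mathbb Z$, is a threshold algorithm with initial thresholds $\phi_i=c/B_i$, where $c=M^s/k$. When label $i$ replaces $v_1$ by $w$, the copy updates
$$\phi_i\leftarrow\phi_i+\frac{(Q_i-2)w+\phi_i-Q_iv_1}{B_i}.$$
- On arrival of $e_t$, pass it to the algorithm of Ene & Nguyen (2022). Let $m_t$ be the largest value that its solution has had so far.
- Then pass $e_t$ to every copy $s$ with $M^s<m_t\le M^{s+2}$. Create these copies when first needed, and delete all others.
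- At the end, return the best solution of a remaining copy, or the empty tuple if there is none.

**Theorem 3.1.** *Algorithm 1 is deterministic and makes one pass. It uses $O(r)$ space, $O(nk)$ evaluations and $O(n(k+\log r))$ additional time. For every arrival order its output satisfies*

$$\frac{f(\mathbf S)}{f(\mathbf S^*)}\ge\rho_B+\frac{\rho_B^2}{2\Lambda^2}=\rho_B+\Omega\Big(\frac1{\log^2(2k)}\Big).$$

The theorem also covers a monotone submodular function $g$ under a partition matroid with parts $P_1,\dots,P_k$, by taking $f(\mathbf X)=g(\bigcup_i(X_i\cap P_i))$.

### 3.2. Space and Time Analysis

At most two copies exist at any time. Each copy, like the algorithm that supplies $m_t$, stores $O(r)$ elements and numbers and makes $O(k)$ evaluations per arrival. Keeping each $S_i$ in a heap gives the time bound.

### 3.3. Analysis of the Approximation Guarantee

The update adds $Q_i(w-v_1)-(w+\gamma_e)$ to $B_i\phi_i$. Every copy therefore maintains

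$$B_i\phi_i+\sum_{e\in X_i}(w_e+\gamma_e)=c+Q_iA_i.\tag{2}$$

To combine this identity with Lemma 2.2, we must show that the thresholds never decrease. We use the following multipliers, which are constructed in Section A.

**Lemma 3.2.** *Let $b\ge1$ be an integer, $Q=1/\rho_b-\eta$ and $T=(\Lambda-8)b$. There are numbers $1=y_0>y_1>\dots>y_{T+b}>0$ with $y_T\le2^{-(\Lambda-8)}$ such that, for $0\le t<T$,*

$$(Q-2)y_{t+1}-Qy_{t+b+1}\ \ge\ by_t-(b+1)y_{t+1}\ \ge\ 0,\tag{3}$$

$$(Q-1)\sum_{j=1}^by_{t+j}\ge by_t.\tag{4}$$

**Lemma 3.3.** *If $\mathrm{OPT}\le4M^{s+2}$, then the thresholds of copy $s$ never decrease.*

*Proof.* Fix a label with budget $b$ and omit its index. We claim that after it has accepted $t\le T$ elements,

$$by_t\phi\ge c+Q\sum_{j=1}^by_{t+j}v_j.\tag{5}$$

Equality holds for $t=0$. Suppose that $t<T$ and the next accepted gain is $w$. By (1), the right side increases by at most $Q(y_{t+b+1}w-y_{t+1}v_1)$. The left side increases by

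$$y_{t+1}\big((b+1)\phi+(Q-2)w-Qv_1\big)-by_t\phi.$$

The increase on the left minus the increase on the right is thus at least

$$\big((Q-2)y_{t+1}-Qy_{t+b+1}\big)w-\big(by_t-(b+1)y_{t+1}\big)\phi.$$

This is nonnegative by (3), since $w\ge\max\{\phi,0\}$. Hence (5) holds.

If the label accepted $T$ elements, (5) would give $b\phi\ge c/y_T\ge17kM^2c$. On the other hand, (2) and Lemma 2.2 give $b\phi\le c+4\,\mathrm{OPT}\le(1+16kM^2)c$, a contradiction. So the number $t$ of accepted elements is always less than $T$.

Now (5) and (4) imply $(Q-1)\phi\ge Qv_1$. As $w\ge\phi$, each update adds at least $((Q-1)\phi-Qv_1)/b\ge0$ to $\phi$. ∎

*Proof of Theorem 3.1.* Assume $\mathrm{OPT}>0$. By Theorem 3.1 of Ene & Nguyen (2022), their algorithm is a $1/4$-approximation on every prefix. The optimum of the first $t$ elements therefore lies in $[m_t,4m_t]$.

Choose $s$ with $M^{s+1}<m_n\le M^{s+2}$. Copy $s$ survives to the end and satisfies the hypothesis of Lemma 3.3. The prefix that it missed has optimum at most $4M^s$. So the restriction $\mathbf O$ of $\mathbf S^*$ to the elements it processed has $f(\mathbf O)\ge\mathrm{OPT}-4M^s$.

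By Lemma 3.3, the thresholds faced by the elements of $O_i$ sum to at most $B_i$ times the final $\phi_i$. Lemma 2.2 and (2) give

$$f(\mathbf O)\le kc+\sum_iQ_iA_i\le M^s+(1/\rho_B-\eta)f(\mathbf S).$$

We have $5M^s\le5\,\mathrm{OPT}/M=\eta\,\mathrm{OPT}/8$. Using $1/\rho_B\le4$, we conclude that

$$\frac{f(\mathbf S)}{\mathrm{OPT}}\ge\frac{1-\eta/8}{1/\rho_B-\eta}\ge\rho_B+\frac{\eta\rho_B^2}{2}.\qquad∎$$

## 4. Online Maximization with Arbitrary Budgets

### 4.1. Algorithm

We first replace each label $i$ by $B_i$ labels of budget one, and evaluate $f$ after merging these labels again. The new objective is monotone and $r$-submodular, and the two online problems are equivalent. We therefore assume unit budgets in this section.

Chan et al. (2017) beat $1/4$ for partition matroids by rounding each part independently. Here the labels compete for elements, so they cannot be rounded independently. We instead offer each element to one random label. A label that receives an offer may become *locked* for a random period, during which it declines offers.

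Negative correlation between nearby selections is also the idea behind online correlated selection for weighted matching (Fahrbach et al., 2020). The additional difficulty here is that marginal gains can be correlated with the locks. Lemma 4.2 controls this correlation.

Set $p=6/7$, $\nu=19/20$ and $\kappa=19/67$, and define

$$\ell(x)=\min\{x,1/20\},\qquad\lambda(x)=\frac{\ell(x)}{1+6\ell(x)},\qquad K(x)=2.53x-0.244\lambda(x).$$

Let $\mathbf S^{-j}$ be the current solution with label $j$ emptied. Each label has two numbers $\alpha_j,\beta_j$, initially zero, and a threshold

$$\phi_j=1.9\alpha_j+(1.9-\kappa)\beta_j=\nu(2\alpha_j+6\kappa\beta_j).$$

**Algorithm 2.** Initially each label is independently *open* with probability $p$ and locked otherwise. On arrival of $e$:

1. For each $j$ compute $w_j=\mathbb E[\Delta_{e,j}f(\mathbf S^{-j})\mid j\text{ is open}]$, where the expectation is over all earlier random choices. Let
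$$g_j(x)=(1-K(x))w_j-(1-x)\phi_j.$$
2. Find $\gamma\ge0$ and $x_j\in[0,1/2]$ such that $g_j(x_j)\le\gamma$, with equality if $x_j>0$, and $\sum_jx_j\le\nu$, with equality if $\gamma>0$.
3. Offer $e$ to at most one label, choosing $j$ with probability $x_j$. If that label is open, $e$ replaces its content. Then, with probability $\ell(x_j)/x_j$, the offer is *locking* and leaves $j$ locked.
4. Independently make each label $j$ open with probability $6\lambda(x_j)$.
5. Using the old values of $\alpha_j$ and $\beta_j$, change them so that
$$\Delta(\alpha_j+\beta_j)=x_j(pw_j-\alpha_j),\qquad\Delta\beta_j=\lambda(x_j)(pw_j-6\beta_j).\tag{6}$$

The numbers $w_j,x_j,\alpha_j,\beta_j$ depend only on the input seen so far, and not on the realized random choices.

Step 2 is a water-filling computation. Labels with $w_j\le\phi_j$ get $x_j=0$. For the other labels, $g_j$ is continuous and strictly decreasing, and $g_j(1/2)<0$. For a given $\gamma\ge0$, take the least $x_j\ge0$ with $g_j(x_j)\le\gamma$. Then choose the least $\gamma\ge0$ for which $\sum_jx_j\le\nu$.

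**Theorem 4.1.** *For all $k$, all budgets and every arrival order, Algorithm 2 is an online algorithm with free disposal that satisfies*

$$\mathbb E[f(\mathbf S)]\ge\frac{10}{39}f(\mathbf S^*).$$

*When the expectations in step 1 are estimated by sampling, it runs in time polynomial in $n$ and $r$ and has ratio at least $0.256$.*

We analyze exact expectations here and treat sampling in Section B.2.

### 4.2. Analysis of the Approximation Guarantee

Every label is open with probability $p$ before each arrival. Indeed, by induction its probability of being locked after step 4 is $(1-6\lambda)(\frac17+\frac67\ell)=\frac17$.

When $j$ accepts $e$, call the realized value $\Delta_{e,j}f(\mathbf S^{-j})$ its gain. Let $Z_j$ be the gain of the element that $j$ holds, or zero if it holds none. Then

$$\alpha_j=\mathbb E[Z_j\mathbf 1\{j\text{ open}\}],\qquad\beta_j=\mathbb E[Z_j\mathbf 1\{j\text{ locked}\}].$$

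To verify this, note that the offer is independent of the past. Step 3 changes $\mathbb E[Z_j]$ by $x_j(pw_j-\alpha_j)$, and it changes the second expectation to $\beta_j+\ell(x_j)pw_j$. Step 4 multiplies the latter by $1-6\lambda(x_j)$. These are the changes in (6).

In particular $\alpha_j,\beta_j\ge0$. As in Lemma 2.2 we have $f(\mathbf S)\ge\sum_jZ_j$, so

$$\mathbb E[f(\mathbf S)]\ge\sum_j(\alpha_j+\beta_j).\tag{7}$$

For the analysis, we subdivide the event that no offer is made. With probability $x_j(1/\nu-1)$, label $j$ receives a *ghost offer*, which has no effect on the algorithm. This is possible because $\sum_jx_j/\nu\le1$. Let $X_j$ consist of the elements for which $j$ received a real or ghost offer while it was open. The sets $X_j$ are disjoint, and $\mathbf S\preceq\mathbf X$.

**Lemma 4.2.** *At step $t$, every label $j$ satisfies*

$$\mathbb E[\Delta_{e_t,j}f(\mathbf X^{(t-1)})\mid j\text{ open}]\le w_j\qquad\text{and}\qquad\mathbb E[\Delta_{e_t,j}f(\mathbf X^{(t-1)})]\le w_j.$$

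*Proof.* The first inequality follows from $\mathbf S^{-j}\preceq\mathbf X^{(t-1)}$.

For the second, fix the initial state of $j$ and its coins from step 4, in any way that allows $j$ to be open at step $t$. There is then a fixed set $I$ of earlier steps such that $j$ is open exactly when it received no locking offer at a step in $I$.

Condition also on this event. The outcomes of different steps remain independent. At a step in $I$, the probability of each kind of real offer to a label $i\ne j$ is multiplied by $1/(1-\ell(x_j))\le1/\nu$. The other steps are unaffected.

We generate the behavior of the labels $i\neq j$ in this conditioned run from an unconditioned run. Copy their initial states, their coins from step 4, and their real offers. At a step in $I$, also turn a ghost offer to $i$ into a real offer with probability

$$\frac{1/(1-\ell(x_j))-1}{1/\nu-1}\le1,$$

and make it locking with probability $\ell(x_i)/x_i$. This gives the required distribution.

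Each label $i\ne j$ receives, in the conditioned run, all the locking offers that it receives in the unconditioned run. So whenever it is open in the conditioned run, it is open in the unconditioned run. Every element that it accepts in the conditioned run therefore belongs to the set $X_i$ of the unconditioned run.

Thus the conditioned $\mathbf S^{-j}$ is a sub-tuple of the unconditioned $\mathbf X^{(t-1)}$. Compare the marginal gains, take expectations, and average over the fixed coins of $j$ conditionally on $j$ being open. ∎

Define the potential $\Psi_j=2\alpha_j+(2+\kappa)\beta_j$, so that $\Psi_j+\phi_j=3.9(\alpha_j+\beta_j)$.

**Lemma 4.3.** *The thresholds never decrease. If $\phi'_j$ denotes the threshold after a step, then*

$$(1-px_j/\nu)\,w_j\le\gamma+\phi_j'\quad\text{for all }j,\qquad\gamma+\sum_j\frac{px_j}{\nu}w_j\le\sum_j\Delta\Psi_j.$$

*Proof.* Omit the index $j$ and write $\lambda=\lambda(x)\le x$. Equation (6) gives

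$$\Delta\phi=p(1.9x-\kappa\lambda)w-1.9x\alpha+6\kappa\lambda\beta\ \ge\ p(1.9x-\kappa\lambda)w-x\phi,$$

$$\Delta\Psi=p(2x+\kappa\lambda)w-2x\alpha-6\kappa\lambda\beta\ \ge\ p(2x+\kappa\lambda)w-x\phi/\nu.$$

If $x>0$ then $w>\phi$. Since $p(1.9-\kappa)>1$, it follows that $\Delta\phi\ge0$.

Next, $px/\nu+p(1.9x-\kappa\lambda)\ge K(x)$. Hence $(1-px/\nu)w-\phi'\le g(x)\le\gamma$, which is the first inequality.

For the second we use the following bound, which is verified in Section B.1:

$$0.771+0.2309\,\frac{\lambda(x)}x\ge\frac{1-K(x)}{1-x}\qquad(0<x<1).\tag{8}$$

We have $(2\nu-1)p\ge0.771$ and $\nu p\kappa\ge0.2309$. So for $x>0$,

$$\Delta\Psi-\frac{px}\nu w\ \ge\ \frac x\nu\Big(\big(0.771+0.2309\tfrac\lambda x\big)w-\phi\Big)\ \ge\ \frac x\nu\cdot\frac{g(x)}{1-x}\ \ge\ \frac{x\gamma}\nu.$$

Labels with $x=0$ do not change. Sum over the labels, and recall that $\sum_jx_j=\nu$ when $\gamma>0$. ∎

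*Proof of Theorem 4.1 for exact expectations.* Apply Lemma 2.1 to $\mathbf X$ and $\mathbf S^*$, and take expectations. Suppose that $e_t\in S^*_i$. By Lemmas 4.2 and 4.3, the term for step $t$ is at most

$$w_i+\sum_{j\ne i}\frac{px_j}\nu w_j\le\phi_i'+\sum_j\Delta\Psi_j.\tag{9}$$

If $\mathbf S^*$ does not use $e_t$, the term is at most $\sum_jpx_jw_j/\nu\le\sum_j\Delta\Psi_j$.

Each $S_i^*$ has at most one element, and the thresholds are nonnegative and nondecreasing. Summing over $t$ gives $\mathrm{OPT}\le\sum_j(\Psi_j+\phi_j)$ for the final values. By (7), this is at most $3.9\,\mathbb E[f(\mathbf S)]$. ∎

## 5. Online and Streaming Maximization in Random Order

### 5.1. Algorithm

We now assume that $n$ is known, that $B_i\le n$ for all $i$, and that the order is uniformly random. The optimum is then spread evenly over the stream. The analysis only has to pay for the average threshold, so thresholds may go down as well as up.

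At step $t$ we use a smoothed order statistic of the stored gains, of rank roughly $tB_i/n$ from the top. Order statistics are classical thresholds in secretary problems (Kleinberg, 2005). Linear combinations of sorted gains are used by Feldman et al. (2009) and Spaeh et al. (2025). Our coefficients move with time.

Fix $\mu\in(0,1]$ and set

$$\delta=\exp\Big(-B\Big(\ln(1+\mu)-\frac\mu{1+\mu}\Big)\Big),\qquad Q=\frac{2+\mu}{1-\delta},\qquad\pi_i=\frac{B_i}{(1+\mu)n}.$$

Let $Y_{i,m}$ be binomial with $m$ trials and success probability $\pi_i$. The Chernoff bound gives $\Pr[Y_{i,m}\ge B_i]\le\delta$ for all $m\le n$.

**Algorithm 3.** Run the threshold algorithm with

$$\phi_i^{(t)}=\frac Q{1+\mu}\sum_{j=1}^{B_i}\Pr[Y_{i,n-t}=j-1]\,v_j,$$

where $v_1\le\dots\le v_{B_i}$ are the gains stored by label $i$ before step $t$.

**Theorem 5.1.** *Algorithm 3 is deterministic and online with free disposal. It uses $O(r)$ space, $O(nk)$ evaluations and $O(nr)$ additional arithmetic operations. In random order,*

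$$\frac{\mathbb E[f(\mathbf S)]}{f(\mathbf S^*)}\ge\Big(1-\frac1{\sqrt B}\Big)\frac{1-\delta}{2+\mu}.$$

*For $B\ge9$ and $\mu=2\sqrt{\ln B/B}$, this is $\frac12-O(\sqrt{\log B/B})$.*

*Remark 5.2.* The bound exceeds $0.334$ for $(B,\mu)=(50,0.5)$, $0.376$ for $(100,0.35)$, and $0.455$ for $(1000,0.12)$. Iwata et al. (2016) show that a ratio of $\frac{k+1}{2k}+\epsilon$ requires exponentially many evaluations even offline and without constraints, which is the case $B_i=n$. So the limit $1/2$ cannot be replaced by a larger constant that is independent of $k$.

### 5.2. Space and Time Analysis

The algorithm stores the solution and its sorted gains, and it makes $O(k)$ evaluations per step. The probability $\Pr[Y_{i,n-t}=0]$ is updated by one division, and each further coefficient follows from the previous one in constant time. The thresholds and the sorted lists thus take $O(r)$ operations per step.

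### 5.3. Analysis of the Approximation Guarantee

We first bound the average threshold for an arbitrary order.

**Lemma 5.3.** *At the end of the stream, every label $i$ satisfies*

$$\sum_{e\in X_i}(w_e+\gamma_e)+\frac{B_i}n\sum_{t=1}^n\phi_i^{(t)}\le QA_i.$$

*Proof.* Omit the index $i$ and write $b=B_i$. After step $t$, define

$$\Phi=Q\sum_{j=1}^b\Pr[Y_{n-t}\ge j]\,v_j.$$

This potential is zero at the start, when $v=0$, and at the end, when $Y_0=0$.

In step $t$, first change the coefficients. Since $\Pr[Y_{m+1}\ge j]-\Pr[Y_m\ge j]=\pi\Pr[Y_m=j-1]$, this lowers $\Phi$ by exactly $\pi(1+\mu)\phi^{(t)}=(b/n)\phi^{(t)}$.

Suppose that the label then accepts a gain $w$. Apply (1) with $G_j=Q\Pr[Y_{n-t}\ge j]$, where $G_0=Q$. The resulting increase $J$ of $\Phi$ satisfies

$$J\le\sum_{j=1}^b(G_{j-1}-G_j)v_j-G_0v_1+G_bw\le(1+\mu)\phi^{(t)}-Qv_1+Q\delta w.$$

Using $\gamma_e=w-\phi^{(t)}$ and $\phi^{(t)}\le w$, we obtain

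$$w+\gamma_e+J\le(2+\mu+Q\delta)w-Qv_1=Q(w-v_1).$$

Sum over all acceptances. The right sides add up to $QA_i$. The increases $J$ add up to the total decrease of $\Phi$, which is $(b/n)\sum_t\phi^{(t)}$. ∎

The thresholds may be correlated with the number of optimal elements still to come. We deal with this by discarding a small part of the optimum.

**Lemma 5.4.** *There is a random $\mathbf O\preceq\mathbf S^*$ with $\mathbb E[f(\mathbf O)]\ge(1-1/\sqrt B)\,\mathrm{OPT}$ such that, for all $i$ and $t$,*

$$\Pr[e_t\in O_i\mid e_1,\dots,e_{t-1}]\le B_i/n.$$

*Proof.* For each $i$, fix a set $P_i\supseteq S_i^*$ of exactly $B_i$ elements. These sets may overlap. At step $t$ let $m=n-t+1$, let $N$ be the number of elements of $P_i$ among $e_t,\dots,e_n$, and let $y=B_im/n$. If $e_t\in P_i$, mark it for $i$ with probability $\min\{1,y/N\}$. Let $O_i$ be the set of elements of $S_i^*$ that are marked for $i$.

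Given the earlier arrivals, $e_t$ is marked for $i$ with probability $\min\{N,y\}/m\le B_i/n$.

The variable $N$ is hypergeometric with mean $y$ and variance at most $y$. Hence $\mathbb E[(N-y)_+]=\frac12\mathbb E|N-y|\le\frac12\sqrt y$. The expected number of unmarked elements of $P_i$ is therefore at most

$$\sum_{m=1}^n\frac1{2m}\sqrt{\frac{B_im}n}\le\sqrt{B_i}.$$

By symmetry, each element of $P_i$ is unmarked with probability at most $1/\sqrt{B_i}$.

Finally, expand $f(\mathbf S^*)$ into marginal gains in a fixed order. By submodularity, $f(\mathbf O)$ is at least the sum of the terms that belong to its elements. Taking expectations gives the claim. ∎

*Proof of Theorem 5.1.* The threshold $\phi_i^{(t)}$ is nonnegative and is determined by $e_1,\dots,e_{t-1}$. Lemmas 5.4, 2.2 and 5.3 therefore give

$$\Big(1-\frac1{\sqrt B}\Big)\mathrm{OPT}\le\mathbb E\sum_i\Big(\sum_{e\in X_i}(w_e+\gamma_e)+\frac{B_i}n\sum_t\phi_i^{(t)}\Big)\le Q\,\mathbb E[f(\mathbf S)].$$

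For $\mu\le1$ we have $\ln(1+\mu)-\frac{\mu}{1+\mu}=\int_0^\mu\frac{u\,du}{(1+u)^2}\ge\mu^2/8$. The stated choice of $\mu$ thus gives $\delta\le1/\sqrt B$, and the asymptotic bound follows. ∎

## A. Analysis of Algorithm 1

### A.1. Proof of Lemma 3.2

Let $d$ attain the maximum that defines $\rho_b$. Put $q=1+d/b$ and $\bar Q=1/\rho_b\in[3.14,4]$. The first-order condition is $q^{b+1}=\bar Q$. Combining it with $\bar Q(1-q^{-b})=1+d$ gives

$$\bar Qq^{-b}=q,\qquad\bar Q=1+d+q,\qquad\bar Q-1+b=(b+1)q.\tag{10}$$

Thus $d$ is the root of $u(x)=(1+x/b)^{b+1}-2-x-x/b$, which is increasing for $x>0$. The binomial theorem gives $u(x)\ge x^2/2-1$. Also $u(1)\le0$: this is a direct check for $b\le4$, and $(1+1/b)^{b+1}<3$ for $b\ge5$. Hence $1\le d\le\sqrt2$.

Define

$$h_t=1-\eta(t/b)^2,\qquad y_t=q^{-t}h_t.$$

The numbers $h_t$ are positive and decreasing for $0\le t\le T+b$. Since $q\ge1+1/b$, we get $y_t\ge(1+1/b)y_{t+1}$. This proves the second inequality in (3), and it gives $y_T\le(1+1/b)^{-T}\le2^{-(\Lambda-8)}$.

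After multiplication by $q^{t+1}$, the first inequality in (3) reads

$$Qq^{-b}h_{t+b+1}+bqh_t-(Q-1+b)h_{t+1}\le0.$$

By (10) and $Q=\bar Q-\eta$, the left side is at most

$$q\big(h_{t+b+1}+bh_t-(b+1)h_{t+1}\big)+\eta h_{t+1}=-q\eta(1+1/b)+\eta h_{t+1}\le0.$$

For (4), let $z=t/b\le\Lambda-8$. Then

$$\frac{h_{t+b}}{h_t}=\frac{(\Lambda-z-1)(\Lambda+z+1)}{(\Lambda-z)(\Lambda+z)}\ge\frac78.$$

Moreover, $\sum_{j=1}^bq^{-j}=b(1-q^{-b})/d=b(1+d)/(d\bar Q)$. Since $\eta\le0.01$,

$$\frac{(Q-1)\sum_{j=1}^by_{t+j}}{by_t}\ge\frac78\cdot\frac{Q-1}{\bar Q}\cdot\frac{1+d}d\ge\frac78\cdot0.678\cdot1.707>1.\qquad∎$$

## B. Analysis of Algorithm 2

### B.1. Proof of Inequality (8)

The inequality is equivalent to $F(x)\ge0.229$, where

$$F(x)=0.2309\,\frac{\lambda(x)}x+\frac{1.53x-0.244\lambda(x)}{1-x}.$$

The numerator of the last fraction is positive, because $\lambda(x)\le x$.

If $x\le1/20$, then $\lambda(x)=x/(1+6x)$. Using $1/(1-x)\ge1$,

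$$(1+6x)(F(x)-0.229)\ge9.18x^2-0.088x+0.0019.$$

This quadratic is positive, since its discriminant is negative.

If $x\ge1/20$, then $\lambda(x)=1/26$. Using $1/(1-x)\ge1+x$ and $x^2\ge0.14x-0.0049$,

$$F(x)\ge\frac{0.00888}x+(1.53x-0.0094)(1+x)\ge\frac{0.00888}x+1.73x-0.017.$$

The last expression is at least $2\sqrt{0.00888\cdot1.73}-0.017>0.23$. ∎

### B.2. Polynomial-Time Implementation

Let $\epsilon=10^{-4}$. Let $U_t\le\mathrm{OPT}$ be the largest value of a tuple that contains only $e_t$, and put $\delta_t=\epsilon U_t/t^2$. All marginal gains of $e_t$ lie in $[0,U_t]$.

The algorithm stores the past elements and their offer probabilities. At step $t$ it uses them to simulate fresh independent runs, and it estimates $w_j$ by the average of $p^{-1}\mathbf 1\{j\text{ open}\}\Delta_{e_t,j}f(\mathbf S^{-j})$. By Hoeffding's inequality, $\mathrm{poly}(t,r)$ runs make all estimates accurate to within $\delta_t$, except with probability $\epsilon/t^2$. The estimates replace $w_j$ in steps 2 and 5.

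Step 2 can be solved by bisection, and an error of $\delta_t$ in its conditions on $g_j(x_j)$ is enough. Specifically, we find offer probabilities and a level $\gamma\ge0$ with $g_j(x_j)\le\gamma+\delta_t$ for all $j$ and $g_j(x_j)\ge\gamma$ when $x_j>0$. Interpolating between the two bracketing vectors keeps the condition on $\sum_jx_j$ exact. This only adds $\delta_t$ to the first inequality of Lemma 4.3.

With probability at least $1-2\epsilon$, every estimate is accurate. Fix the simulation randomness so that this holds. It is independent of the coins of the real run, so the offer probabilities are again fixed numbers. Lemma 4.2 holds for the true expectations, and Lemma 4.3 holds for the estimates, up to the error just described. Inequality (9), and its counterpart for elements outside $\mathbf S^*$, therefore lose at most $3\delta_t$.

The recurrence (6) is linear in the values $w_j$. The coefficient of the value $w_j$ from step $t$ in the final $\alpha_j+\beta_j$ is the probability that $j$ holds $e_t$ at the end. These coefficients sum to at most one over $j$. So (7) loses at most $\sum_t\delta_t$.

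Altogether,

$$\mathrm{OPT}\le3.9\,\mathbb E[f(\mathbf S)]+6.9\sum_t\delta_t\le3.9\,\mathbb E[f(\mathbf S)]+12\epsilon\,\mathrm{OPT}.$$

Including the failure probability, the ratio is at least $(1-14\epsilon)\cdot\frac{10}{39}>0.256$. This completes the proof of Theorem 4.1. ∎
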